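# Sharp Deception Bounds for Learning-Based Attacks on Linear Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning-based attack of Khojasteh, Khina, Franceschetti and Javidi. An attacker watches a linear plant with isotropic Gaussian disturbance for $L$ steps, estimates the open-loop gain, and replaces the sensor by a simulation. The controller's variance test is deceived if the estimation error is below a tolerance $\epsilon$. Let $p=1+\epsilon^2$. For scalar plants and arbitrary measurable policies, we improve the known bound $2p^{-L/2}$ on the detection probability to $C(1+L\epsilon^2)^{-1/(2p)}p^{-L/2}$. In the worst case over gains and policies, no learning algorithm can improve this by more than a constant factor.

For $n$-dimensional plants, we consider the probability that the attack is detected and the state power during learning stays below a fixed level. We show that its minimax exponent is $\frac12\log p$ in every dimension, without assuming persistent excitation. If the gain has a Gaussian or sufficiently wide uniform prior, and the policy depends on the gain only through the observations, the exact order is $L^{n-3/2-n\epsilon^2/(2p)}p^{-L/2}$. Some restriction on the growth of the state is necessary when $n\ge2$.

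## I. Introduction

A controller that reaches its plant through a network is exposed to man-in-the-middle attacks, in which an intruder drives the plant while returning plausible sensor readings. Watermarking can expose such an intruder when the control input is secret [3], [4]. When the intruder can read the input, security depends on how well it knows the plant.

Khojasteh, Khina, Franceschetti and Javidi [1] modeled this situation by a *learning-based attack*. The attacker listens for $L$ steps and then simulates the plant from its estimate. Suppose that the plant is scalar, the variance test has tolerance $\gamma$, and the simulated signal has power $1/\beta$. Using an inequality of Rantzer [2], they showed that least squares (LS) achieves the deception probability

$$P_{\rm Dec}\ge 1-\frac{2}{(1+\gamma\beta)^{L/2}}\tag{1}$$

against every measurable policy [1, Thm. 1]. Their converse, based on Fano's inequality, becomes vacuous once the attacker has collected enough information. Their vector bound assumes persistent excitation and depends on the state trajectory. They ask for a vector analogue of (1) and for a vector converse.

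Our **contributions** are as follows, for isotropic Gaussian disturbances.

First, we determine the best possible form of (1) up to a constant factor. The subtracted term improves by a factor of order $(1+L\gamma\beta)^{-1/(2+2\gamma\beta)}$. A policy tuned to $L$ shows that no learning algorithm does better in the worst case.

Second, we extend the bound to vector plants, for every gain matrix and every measurable policy, on the event that the state power during learning is bounded. The exponent remains $\frac12\log(1+\gamma\beta)$, and we prove that it is optimal.

Third, we treat a random gain with a Gaussian or sufficiently wide uniform prior, under policies that do not use its realization. Under the same power restriction, we find the exact order in every dimension. For policies of linear growth in this setting, the attacker attains the exponent without any power restriction, even when the loop is unstable.

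Rangi, Khojasteh and Franceschetti [5] later studied sequential detection of these attacks. They use the scalar bound behind (1), and a vector bound for marginally stable linear loops. Work on finite-sample identification [6]–[9] controls the size of the estimation error up to constant or logarithmic factors, or at the central-limit scale. In particular, the general theorem of [6] covers adaptive regressors of bounded energy, but does not give the exact exponent of the error probability at a fixed tolerance. For a fixed stable scalar loop, large deviations of LS are known [10], [11], and the rate function in [10] already indicates that the exponent in (1) is exact for LS. Our lower bounds on deception hold uniformly over policies, and our converses cover every learning algorithm. Ziemann and Sandberg [12] design inputs that hinder learning under a Fisher information criterion.

Sec. II gives the model. Sec. III treats scalar plants, Sec. IV treats vector plants, and Sec. V lists open questions. Longer proofs are in the appendices.

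### A. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

In Lemma 2 and Theorems 1–3, the positive constants $c,C$ depend only on $\max\{\epsilon,1\}$, so they are absolute for $\epsilon\le1$. Elsewhere they may depend on $n$, $\epsilon$, the power level and the prior. They never depend on $L$, the policy or the learning algorithm.

We use the standard fact that, for $0<d\le1$, the unit sphere of $\mathbb R^n$ has a net of angular mesh $d$ with at most $C^nd^{1-n}$ points.

## II. Problem Setup

The plant is

$$x_{k+1}=Ax_k+u_k+w_k,\qquad x_0=0,\tag{2}$$

where $x_k,u_k\in\mathbb R^n$ and the $w_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$. We rescale so that $\sigma=1$, which leaves the product $\gamma\beta$ unchanged.

The controller receives readings $y_k$, which equal $x_k$ in legitimate operation. A *policy* chooses $u_k$ as a measurable function of $y_0,\dots,y_k$ and independent private randomness. These functions may depend on $A$. We call the policy *blind* if they do not. Blind policies satisfy the Markov condition in [1, Thm. 2]. The detector always knows $A$.

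### A. Learning-Based Attacks

*Phase 1: Learning.* The attacker observes $x_0,\dots,x_{L+1}$ and $u_0,\dots,u_L$. It forms an estimate $\hat A$ by any algorithm, possibly randomized.

*Phase 2: Hijacking.* The attacker sends $y_k=v_k$, where $v_{L+1}=x_{L+1}$ and

$$v_{k+1}=\hat Av_k+u_k+\tilde w_k,\qquad k\ge L+1.\tag{3}$$

The $\tilde w_k$ are fresh i.i.d. $\mathcal N(0,I)$ vectors.

Put $r_k=x_{k+1}-u_k$, $G_k=\sum_{j=1}^kx_jx_j^\top$ and $G=G_L$. The *LS attack* uses a solution of

$$\hat AG=\sum_{k=1}^Lr_kx_k^\top.\tag{4}$$

Here $L$ counts the disturbed states that serve as regressors. The time index of [1] is larger by two, which affects only our constants.

### B. Detection

At test time $T$, the controller raises an alarm if

$$\Big\|\frac1T\sum_{k=1}^T(y_{k+1}-Ay_k-u_k)(y_{k+1}-Ay_k-u_k)^\top-I\Big\|>\gamma.$$

We assume throughout that the fictitious readings satisfy

$$\limsup_{T\to\infty}\Big\|\frac1T\sum_{k=L+1}^Tv_kv_k^\top\Big\|\le\frac1\beta\quad\text{a.s.}\tag{5}$$

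This follows from the assumption $T^{-1}\sum|v_k|^2\to1/\beta$ of [1]. Our scalar converse meets that assumption exactly. Our vector converse is for condition (5). We take $0<\beta\le1$, since $v_k$ contains unit-variance noise; this is used only in the converses.

### C. Performance Measures

For an event $\mathcal E$ determined by the learning phase, define

$$P_{\rm Det}(\mathcal E)=\limsup_{T\to\infty}\mathbb P(\text{alarm at time }T,\ \mathcal E).$$

The *detection probability* $P_{\rm Det}$ is this quantity for the sure event. The *deception probability* is $P_{\rm Dec}=1-P_{\rm Det}$. Our lower bounds on detection also hold with $\liminf$ in the definition. Finally, set

$$\epsilon=\sqrt{\gamma\beta},\qquad p=1+\epsilon^2,\qquad \eta=\frac{\epsilon^2}{2p}=\frac12-\frac1{2p}.$$

## III. Statement of the Results

The first lemma reduces detection to estimation. Part (a) is essentially contained in [1, Lems. 1 and 2]. The proof is in App. A.

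**Lemma 1.** *Let $n\ge1$.*

*(a) Every attack satisfies $P_{\rm Det}(\mathcal E)\le\mathbb P(\|\hat A-A\|\ge\epsilon,\ \mathcal E)$.*

*(b) Any rules for $u_0,\dots,u_L$ can be continued, without using $A$, so that $T^{-1}\sum_{k=L+1}^Tv_kv_k^\top\to I/\beta$ a.s. for every attack. With this continuation,*

$$P_{\rm Det}(\mathcal E)\ge\mathbb P(\|\hat A-A\|>\epsilon,\ \mathcal E).$$

Whenever we construct a policy for the learning phase, it is continued as in part (b).

### A. Lower Bound on the Deception Probability

Let $W=\sum_{k=1}^Lw_kx_k^\top$. For unit vectors $\xi,\zeta$, define

$$F(\xi,\zeta)=\xi^\top W\zeta-\epsilon\,\zeta^\top G\zeta.$$

The following estimate is our main tool.

**Lemma 2.** *For all $n$, $A$, $L\ge1$, all policies and all fixed unit vectors $\xi,\zeta$,*

$$\mathbb P\big(F(\xi,\zeta)\ge-1/\epsilon\big)\le C(1+L\epsilon^2)^{-1/(2p)}p^{-L/2}.$$

The proof, in App. B, refines the exponential moment argument of [2]. It writes the law of the data in terms of two auxiliary laws. Under the first, $F$ is the endpoint of a martingale. Under the second, the regressors in direction $\zeta$ are i.i.d. Both laws are needed, because a martingale with controlled variances can concentrate abnormally near a point [13].

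**Theorem 1.** *Let $n=1$. For every gain, every measurable policy satisfying (5), and every $L\ge1$, the LS attack achieves*

$$P_{\rm Dec}\ge1-\frac{C}{(1+L\epsilon^2)^{1/(2p)}\,p^{L/2}}.$$

*Proof.* By (4), $(\hat A-A)G=W$. Hence $|\hat A-A|\ge\epsilon$ implies $F(1,1)\ge0$ or $F(-1,1)\ge0$. Apply Lemmas 2 and 1(a). ∎

### B. Upper Bound on the Deception Probability

The next theorem shows that only the constant in Theorem 1 can be improved. It holds even if the attacker knows the policy and both candidate gains.

**Theorem 2.** *Let $n=1$. For every $L\ge1$, there are a blind policy satisfying (5) and two gains such that every learning algorithm satisfies, for at least one of the two gains,*

$$P_{\rm Dec}\le1-\frac{c}{(1+L\epsilon^2)^{1/(2p)}\,p^{L/2}}.$$

*Proof.* Put $t_k=L-k+3+\epsilon^{-2}$ and $u_0=u_L=\tilde S_0=0$. For $1\le k<L$, let

$$u_k=\frac{p\,x_k\tilde S_{k-1}}{t_k},\qquad \tilde S_k=\tilde S_{k-1}+x_{k-1}x_k-x_ku_k.\tag{6}$$

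Let $f_\pm$ be the densities of the attacker's observations when $A=\pm\epsilon$. We show in App. C that

$$\int\min\{f_+,f_-\}\ge e^{-1/2-\sqrt{1+8\epsilon^2}}\,(1+L\epsilon^2)^{-1/(2p)}p^{-L/2}.\tag{7}$$

Carry out this construction with $\epsilon'>\epsilon$ in place of $\epsilon$. Take $\epsilon'$ so close to $\epsilon$ that the right side of (7) loses at most a factor of two.

No estimate is within $\epsilon$ of both $\epsilon'$ and $-\epsilon'$. The probabilities of $|\hat A-A|>\epsilon$ under these two gains therefore sum to at least $\int\min\{f_+,f_-\}$. Lemma 1(b) completes the proof. ∎

### C. Privacy-Enhancing Signal

The input (6) is a privacy-enhancing signal in the sense of [1], added to the zero policy. By Theorem 1, the worst-case detection probability that it guarantees is optimal up to a constant factor.

The variable $\tilde S_k$ tracks the log-likelihood ratio of the two gains, up to scaling and its latest increment. The signal steers it toward zero at the end of the learning phase, using the drift of a Brownian bridge. We measure the cost of this drift by relative entropy, as in Föllmer's construction (see [14]). The cost is about $\frac12\log L$, and it enters the logarithm of the error probability with weight $1/p$. This gives the power $L^{-1/(2p)}$ in place of the $L^{-1/2}$ usual in sharp large deviations.

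## IV. Extension to Vector Systems

Let $\mathcal E_P=\{\|G\|\le PL\}$. This is the event that the empirical state power during learning is at most $P$ in every direction.

### A. Lower Bound on the Deception Probability

**Theorem 3.** *For all $n$, $A$, $L\ge1$ and $P>0$, and every measurable policy satisfying (5), the LS attack satisfies*

$$P_{\rm Det}(\mathcal E_P)\le\frac{C^n(1+PL\epsilon^2)^{n-1}}{(1+L\epsilon^2)^{1/(2p)}\,p^{L/2}}.\tag{8}$$

*Proof.* Let $E=\hat A-A$, so that $EG=W$. Suppose that $\|E\|\ge\epsilon$ and $\|G\|\le PL$. Choose unit vectors with $\xi^\top E=\|E\|\zeta^\top$. Then

$$F(\xi,\zeta)=(\|E\|-\epsilon)\,\zeta^\top G\zeta\ge0.$$

Thus the maximum $F_*$ of $F$ is nonnegative. The definition of $F$ also gives $\|W\|\le F_*+\epsilon\|G\|$.

Take a net of mesh $d$, where $d^{-2}=3(1+PL\epsilon^2)$. Join a maximizer of $F$ to a pair of net points by geodesics on $[0,1]$ of speed at most $d$. Along this path, the first derivative of $F$ vanishes at $0$. The second derivative is at most $d^2(4\|W\|+2\epsilon\|G\|)$ in absolute value. At the net points, therefore,

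$$F\ge F_*-d^2(2\|W\|+\epsilon\|G\|)\ge(1-2d^2)F_*-3d^2\epsilon PL\ge-1/\epsilon.$$

There are at most $C^n(1+PL\epsilon^2)^{n-1}$ pairs of net points. Apply Lemma 2 to each pair, and then Lemma 1(a). ∎

*Remark 1.* We have $P_{\rm Dec}\ge1-P_{\rm Det}(\mathcal E_P)-\mathbb P(\mathcal E_P^c)$. Suppose that the loop satisfies $\sum_{k\le L}|x_k|^2\le b\,(L+\sum_{k<L}|w_k|^2)$ for a constant $b$, as every stable linear loop does. Chernoff's bound gives $\mathbb P(\mathcal E_P^c)\le2^{nL/2}e^{-(P/b-1)L/4}$. For a large fixed $P$, this is negligible compared with (8).

*Remark 2.* Suppose that the disturbance has a positive definite covariance with condition number $\kappa$. LS commutes with whitening, and undoing the whitening increases the error by at most a factor $\sqrt\kappa$. Hence (8) holds with $\epsilon^2=\gamma\beta/\kappa$, when $\mathcal E_P$ refers to the whitened state.

### B. Random Gains and an Upper Bound on the Deception Probability

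As in [1, Thm. 2], we now give $A$ a prior and average over it. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n\times n}$. Call a prior density $f$ *regular* if, for some $K\ge1$ and $R>\epsilon$,

$$f\le K\varphi\ \text{ everywhere},\qquad f\ge\varphi/K\ \text{ on }\{\|A\|\le R\}.$$

The density $\varphi$ is regular. So is the uniform density on $[-R,R]^{n\times n}$ when $R>\epsilon$.

Define

$$H_k=I+G_k,\qquad \bar A_k=\Big(\sum_{j=1}^kr_jx_j^\top\Big)H_k^{-1}.$$

The *ridge attack* uses $\hat A=\bar A_L$. The *self-tuning regulator* [15] uses $u_0=0$ and $u_k=-\bar A_{k-1}x_k$. It is a blind policy.

**Theorem 4.** *Fix $n\ge1$, $\epsilon>0$, $P\ge2$ and a regular prior.*

*(a) Against every blind policy satisfying (5), the ridge attack has*

$$P_{\rm Det}(\mathcal E_P)\le C\,L^{n-3/2-n\eta}\,p^{-L/2}.$$

*(b) For all sufficiently large $L$, against the self-tuning regulator, every learning algorithm has*

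$$P_{\rm Det}(\mathcal E_P)\ge c\,L^{n-3/2-n\eta}\,p^{-L/2}.$$

The proof is in App. D. The factor $L^{-n\eta}$ arises because a blind policy must itself learn the gain. It reflects the logarithmic regret of adaptive regulation [16].

**Corollary 1.** *Fix $n\ge1$, $\epsilon>0$ and $P\ge2$. For all sufficiently large $L$,*

$$c\,L^{n-3/2-n\eta}\,p^{-L/2}\le\inf_{\hat A}\ \sup_{A,\ \text{policy}}P_{\rm Det}(\mathcal E_P)\le C\,L^{n-3/2+\eta}\,p^{-L/2}.$$

*The supremum is over all gains and all policies satisfying (5), blind or not. In particular, the minimax exponent is $\frac12\log(1+\gamma\beta)$ in every dimension.*

*Proof.* The upper bound is (8). The proof of Theorem 4(b) bounds the prior average of $\mathbb P(\|\hat A-A\|>\epsilon,\mathcal E_P\mid A)$ from below. Choose a gain that attains at least the average, and apply Lemma 1(b). ∎

### C. Unstable Loops

For blind policies, the exponent survives very rapid growth of the state. The proof of the next theorem is in App. E.

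**Theorem 5.** *For a regular prior, every blind policy satisfying (5), and every $D\ge1$, the ridge attack has*

$$P_{\rm Det}\big(\{\log\det H_L\le D\}\big)\le CL^{2n}e^{C\sqrt D}p^{-L/2},$$

*where $C$ does not depend on $D$. If, in addition, $|u_k|\le b\,(1+\max_{j\le k}|x_j|)$ for $k\le L$ and a fixed $b$, then*

$$P_{\rm Dec}\ge1-p^{-L/2}e^{O(\sqrt{L\log L})}.$$

This includes every fixed linear feedback, whether or not it stabilizes the plant during learning.

*Remark 3.* Some restriction on growth is necessary when $n\ge2$. Take the prior $\varphi$ and the blind policy $u_k=M(1+|x_k|)x_k$. For a unit vector $\zeta\perp x_L$, (2) gives

$$|\zeta^\top x_k|\le\big(|\zeta^\top x_{k+1}|+\|A\|+|w_k|\big)/M.$$

Backward induction shows that $\lambda_{\min}(H_L)\to1$ a.s. as $M\to\infty$. By (12) below, every learning algorithm is then detected with probability at least $\mathbb P(\chi_n^2>\epsilon^2)-o(1)$, however large $L$ is.

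A related degeneracy makes LS inconsistent for irregular explosive systems [7]. A similar separation between one and several dimensions holds for self-normalized martingales [17].

## V. Discussion and Future Work

### A. Worst-Case Order for Vector Plants

For $n\ge2$, the two sides of Corollary 1 differ by a factor of order $L^{(n+1)\eta}$, and we have not determined the exact power of $L$. For $n=1$, Theorems 1, 2 and 4 give different powers for the worst case and for a regular prior.

### B. Unknown Attack Time and Other Detectors

Our converse policies know $L$. This suffices to show that bounds valid for all policies are sharp. We do not know whether one policy attains the order in Theorem 2 for all $L$ simultaneously. Like [1], we treat only the variance test and attacks of the form (3).

## Appendix A: Proof of Lemma 1

Let $E=\hat A-A$. During hijacking, the residual in the test is $\tilde w_k+Ev_k$.

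For predictable scalars $a_k$ and i.i.d. standard Gaussian $z_k$, we have $\sum a_kz_k=o(\sum a_k^2)+O(1)$ a.s. [18, Lem. 2(iii)]. Together with (5) and the law of large numbers, this shows that the test statistic equals

$$\Big\|E\Big(\frac1T\sum_{k=L+1}^Tv_kv_k^\top\Big)E^\top\Big\|+o(1)\quad\text{a.s.}\tag{9}$$

On $\{\|E\|<\epsilon\}$, it is eventually below $\gamma$. Dominated convergence gives (a).

For (b), we use the stochastic gradient regulator of [19] with added noise. Let $s^2=1/\beta-1$, and let the $\omega_k$ be private i.i.d. $\mathcal N(0,I)$ vectors. Starting from $B_{L+1}=0$, put

$$u_k=-B_ky_k+s\omega_k,\qquad B_{k+1}=B_k+\frac{(y_{k+1}-u_k-B_ky_k)y_k^\top}{\rho_k},\qquad \rho_k=k+\sum_{j=L+1}^k|y_j|^2.$$

Condition on the learning phase and on $\hat A$, and let $e_k=(\hat A-B_k)v_k$. Expanding the Frobenius norm and using $|v_k|^2\le\rho_k$ gives

$$\mathbb E\big[\|\hat A-B_{k+1}\|_F^2\mid\text{past}\big]\le\|\hat A-B_k\|_F^2-\frac{|e_k|^2}{\rho_k}+\frac{n|v_k|^2}{\rho_k^2}.$$

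Since $|v_k|^2/\rho_k^2\le1/\rho_{k-1}-1/\rho_k$, summation shows that $\sum|e_k|^2/\rho_k<\infty$ a.s. By Kronecker's lemma, $\sum_{k\le T}|e_k|^2=o(\rho_T)$.

Now $v_{k+1}=e_k+s\omega_k+\tilde w_k$, so $\rho_T\le o(\rho_T)+O(T)$. Hence $\rho_T=O(T)$ and $\sum_{k\le T}|e_k|^2=o(T)$. It follows that $T^{-1}\sum v_kv_k^\top\to(1+s^2)I=I/\beta$. The statistic (9) then tends to $\|E\|^2/\beta$, which proves (b). ∎

## Appendix B: Proof of Lemma 2

Condition on the controller's private randomness, so that the policy is deterministic.

*Step 1: Two auxiliary laws.* For $0\le k\le L$, let $X_k=\zeta^\top x_k$ and $g_k=w_k-\epsilon X_k\xi$. Since $X_k$ depends only on $w_0,\dots,w_{k-1}$, the map $w\mapsto g$ is a bijection that preserves Lebesgue measure. Moreover,

$$S:=F(\xi,\zeta)=\sum_{k=1}^LX_k\,\xi^\top g_k,\qquad X_{k+1}=\zeta^\top g_k+M_k,$$

where $M_k$ is a function of $g_0,\dots,g_{k-1}$.

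Define laws $\mathbb Q_1,\mathbb Q_2$ for $g$, with densities $q_1,q_2$, by the following conditional laws given the past.

- For $k<L$, the component $\zeta^\top g_k$ is $\mathcal N(0,1/p)$ under $\mathbb Q_1$ and $\mathcal N(-M_k,1/p)$ under $\mathbb Q_2$.
- Under both laws, the component of $g_k$ orthogonal to $\zeta$ is standard Gaussian and independent of $\zeta^\top g_k$.
- Under both laws, $g_L$ is $\mathcal N(0,I)$.

The true density of $g$ is the standard Gaussian density multiplied by $\exp(-\epsilon S-\frac{\epsilon^2}2\sum_{k=1}^LX_k^2)$. Apply the identity

$$e^{-y^2/2}\,e^{-\epsilon^2x^2/2}=p^{-1/2}\big(\sqrt p\,e^{-py^2/2}\big)^{1/p}\big(\sqrt p\,e^{-px^2/2}\big)^{1-1/p}$$

with $y=\zeta^\top g_k$ and $x=X_{k+1}$, for each $k<L$. The true density becomes

$$p^{-L/2}\,e^{-\epsilon S}\,q_1^{1/p}\,q_2^{1-1/p}.\tag{10}$$

Under $\mathbb Q_1$, the partial sums $S_k$ of $S$ have conditionally $\mathcal N(0,c_kX_k^2)$ increments, with deterministic $c_k\in[1/p,1]$. Under $\mathbb Q_2$, the variables $X_1,\dots,X_L$ are i.i.d. $\mathcal N(0,1/p)$.

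*Step 2: Concentration under $\mathbb Q_2$.* Let $N=\lceil\epsilon^{-2}\rceil$. Working backward from $L$, split $\{1,\dots,L\}$ into intervals $I_0,\dots,I_m$ with $|I_i|=2^iN$. The earliest interval $I_m$ may be shorter. Put

$$V_i=\sum_{k\in I_i}c_kX_k^2,\qquad \mu_i=\mathbb E_{\mathbb Q_2}V_i\ge|I_i|/p^2.$$

For an integer $\lambda\ge1$, let $d_i=\lambda2^{3i/4}N$, and let $\mathcal G_\lambda$ be the event that $|V_i-\mu_i|\le d_i$ for all $i$. Let $\mathcal G_0=\emptyset$. These events increase to the whole space.

Bernstein's inequality for weighted sums of squared Gaussians gives

$$\mathbb Q_2(|V_i-\mu_i|>d_i)\le2e^{-c\min\{d_i^2/|I_i|,\ d_i\}}\le2e^{-c\lambda2^{i/2}N}.$$

Summing over $i$, we obtain $\mathbb Q_2(\mathcal G_\lambda^c)\le Ce^{-c\lambda N}$. This also holds for $\lambda=0$.

*Step 3: Anticoncentration under $\mathbb Q_1$.* Fix $\lambda\ge1$ and $t\in\mathbb R$. Define $h_0=N$ and $h_{i+1}=h_i+\mu_i+d_i$. Then $h_i\ge2^iN/p^2$ for $i\le m$, and $h_{m+1}\ge N+L/p^2$.

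Write $I_i=\{a+1,\dots,b\}$. For $a\le k\le b$, let

$$\tau_k=h_{i+1}-\sum_{j=a+1}^kc_jX_j^2.$$

This sequence is predictable and nonincreasing. Consider the process equal to $\tau_k^{-1/2}e^{-(S_k-t)^2/(2\tau_k)}$ while $\tau_k\ge h_i$, and to zero afterward. By Gaussian convolution, it is a $\mathbb Q_1$-supermartingale.

If $|V_i-\mu_i|\le d_i$, then $h_i\le\tau_b\le h_i+2d_i$. Therefore

$$\mathbb E_{\mathbb Q_1}\Big[e^{-\frac{(S_b-t)^2}{2h_i}}\,\mathbf 1\{|V_i-\mu_i|\le d_i\}\ \Big|\ g_0,\dots,g_a\Big]\le\sqrt{\frac{h_i+2d_i}{h_{i+1}}}\ e^{-\frac{(S_a-t)^2}{2h_{i+1}}}.$$

Applying this for $i=0,\dots,m$ in turn yields

$$\mathbb E_{\mathbb Q_1}\big[e^{-(S-t)^2/(2N)};\mathcal G_\lambda\big]\le\sqrt{\frac{h_0}{h_{m+1}}}\ \prod_{i\ge0}\big(1+2p^2\lambda2^{-i/4}\big)^{1/2}\le\frac{Ce^{C\sqrt\lambda}}{\sqrt{1+L\epsilon^2}}.$$

The last step uses $\log(1+x)\le\sqrt x$ and $N\le p/\epsilon^2$.

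Since $N\ge\epsilon^{-2}$, a bound of the same form holds for $\mathbb Q_1(S\in J,\mathcal G_\lambda)$ whenever $J$ is an interval of length $1/\epsilon$. Let $\psi(s)=e^{-\epsilon s}\mathbf 1\{s\ge-1/\epsilon\}$. Summing over the intervals $[j/\epsilon,(j+1)/\epsilon)$ with $j\ge-1$ gives

$$\mathbb E_{\mathbb Q_1}[\psi(S)^p;\mathcal G_\lambda]\le Ce^{C\sqrt\lambda}(1+L\epsilon^2)^{-1/2}.$$

*Step 4: Conclusion.* Use (10), and apply Hölder's inequality on each set $\mathcal G_\lambda\setminus\mathcal G_{\lambda-1}$. Since $N(1-1/p)\ge1/p$,

$$\begin{aligned}
p^{L/2}\,\mathbb P(S\ge-1/\epsilon)&\le\sum_{\lambda\ge1}\big(\mathbb E_{\mathbb Q_1}[\psi(S)^p;\mathcal G_\lambda]\big)^{1/p}\,\mathbb Q_2(\mathcal G_{\lambda-1}^c)^{1-1/p}\\
&\le C(1+L\epsilon^2)^{-1/(2p)}\sum_{\lambda\ge1}e^{C\sqrt\lambda-c(\lambda-1)/p}.
\end{aligned}$$

The series converges, which proves the lemma. ∎

## Appendix C: Proof of (7)

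Under (6), the attacker's observations are equivalent to $g_k=x_{k+1}-u_k$ for $0\le k\le L$. Let $S=\sum_{k=1}^Lx_kg_k$.

Apply (10) with $\zeta=1$ and $\xi=\mp1$ when $A=\pm\epsilon$. In both cases $M_k=u_k$, so the auxiliary laws are the same. Thus

$$f_\pm=p^{-L/2}e^{\pm\epsilon S}q_1^{1/p}q_2^{1-1/p}.$$

Jensen's inequality under $\mathbb Q_2$ gives

$$\int\min\{f_+,f_-\}\ge p^{-L/2}\exp\Big(-\epsilon\,\mathbb E_{\mathbb Q_2}|S|-\frac1p\,\mathrm{KL}(\mathbb Q_2\|\mathbb Q_1)\Big).\tag{11}$$

Under $\mathbb Q_2$, the states $x_1,\dots,x_L$ are i.i.d. $\mathcal N(0,1/p)$, and

$$\tilde S_k=\tilde S_{k-1}(1-px_k^2/t_k)+x_{k-1}x_k.$$

The variable $\tilde S_{k-1}$ depends only on $x_1,\dots,x_{k-1}$. The cross term in $\tilde S_k^2$ is odd in $x_k$, so its mean is zero. Hence $m_k=p^2\,\mathbb E_{\mathbb Q_2}\tilde S_k^2$ satisfies

$$m_k\le m_{k-1}(1-2/t_k+3/t_k^2)+1.$$

It follows by induction that $m_k\le t_k+2$. Indeed, $m_0=0$, $t_{k-1}=t_k+1$, and for $t\ge3$,

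$$(t+3)(1-2/t+3/t^2)+1=t+2-3/t+9/t^2\le t+2.$$

The chain rule for relative entropy now gives

$$\mathrm{KL}(\mathbb Q_2\|\mathbb Q_1)=\frac p2\sum_{k=1}^{L-1}\mathbb E_{\mathbb Q_2}u_k^2=\frac12\sum_{k=1}^{L-1}\frac{m_{k-1}}{t_k^2}\le\frac12\sum_{k=1}^{L-1}\Big(\frac1{t_k}+\frac3{t_k^2}\Big)\le\frac{\log(1+L\epsilon^2)+1}2.$$

Finally, $S=\tilde S_{L-1}+x_{L-1}x_L+x_Lg_L$, and the three terms are orthogonal under $\mathbb Q_2$. Thus $\mathbb E_{\mathbb Q_2}S^2\le t_{L-1}+4=\epsilon^{-2}+8$. Substituting both estimates in (11) proves (7). ∎

## Appendix D: Proof of Theorem 4

### A. Preliminaries

We work under the prior $\varphi$ and condition on the controller's private randomness. Upper bounds transfer to any regular prior at the cost of a factor $K$.

Let $Z$ be an independent $n\times n$ standard Gaussian matrix. Put $\ell_0=0$ and $\ell_k=x_k^\top H_{k-1}^{-1}x_k$, so that $\det H_k=\prod_{j\le k}(1+\ell_j)$.

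For a blind policy, the inputs contribute no factor involving $A$ to the likelihood. Gaussian conjugacy therefore gives the following laws conditional on $x_1,\dots,x_k$:

$$A\sim\bar A_{k-1}+ZH_{k-1}^{-1/2},\qquad x_{k+1}\sim\mathcal N\big(\bar A_{k-1}x_k+u_k,\ (1+\ell_k)I\big).$$

For fixed $H$, let $\Psi(H)=\mathbb P(\|ZH^{-1/2}\|>\epsilon)$. By Anderson's inequality [20], translating a symmetric convex set cannot increase its mass under a centered Gaussian law. Hence every estimate satisfies

$$\mathbb P(\|\hat A-A\|>\epsilon\mid\text{learning data})\ge\Psi(H_L)\ge\mathbb P\big(\chi_n^2>\epsilon^2\lambda_{\min}(H_L)\,\big|\,H_L\big).\tag{12}$$

For the ridge attack, the first inequality is an equality, and $\|\hat A-A\|=\epsilon$ has probability zero.

We also use two elementary facts. First, $\mathbb P(\chi_n^2>t)$ lies between constant multiples of $(1+t)^{n/2-1}e^{-t/2}$ for $t\ge0$. Second, if $Y\sim\mathcal N(\mu,s)$, then

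$$\mathbb Ee^{-\epsilon^2Y^2/2}\le(1+\epsilon^2s)^{-1/2}\le p^{-1/2}s^{-\eta}.\tag{13}$$

The last step is the weighted arithmetic–geometric mean inequality.

### B. Proof of (a)

For a fixed unit vector $\zeta$, iterating (13) with $s=1+\ell_{k-1}$ gives

$$\mathbb E\big[e^{-\epsilon^2\zeta^\top G\zeta/2}(\det H_{L-1})^\eta\big]\le p^{-L/2}.\tag{14}$$

Let $\theta=(ep)^{-2}$ and $\mathcal B=\{\lambda_{\min}(G_{L-1})<\theta L\}$. On $\mathcal B\cap\mathcal E_P$, some point $\zeta$ of a fixed net of mesh $\sqrt{\theta/P}$ satisfies $\zeta^\top G_{L-1}\zeta\le2\theta L$. Use Markov's inequality and the first inequality in (13), with $1/\theta$ in place of $\epsilon^2$. For each net point, this event has probability at most $e^L(1+1/\theta)^{-(L-1)/2}$. Thus $\mathbb P(\mathcal B\cap\mathcal E_P)\le Cp^{-L}$, which is negligible.

Now work on $\mathcal E_P\setminus\mathcal B$. If $\|ZH_L^{-1/2}\|>\epsilon$, then $Z^\top Z-\epsilon^2H_L$ has a positive eigenvalue. All its eigenvalues are at least $-CL$. Hence some point $\zeta$ of a fixed net of mesh $L^{-1/2}$ satisfies $|Z\zeta|^2\ge\epsilon^2\zeta^\top H_L\zeta-C$.

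Since $\theta L\le\zeta^\top H_L\zeta\le1+PL$, the chi-square tail estimate gives

$$\Psi(H_L)\le CL^{n/2-1}\sum_\zeta e^{-\epsilon^2\zeta^\top G\zeta/2}.$$

The net has at most $CL^{(n-1)/2}$ points, and $\det H_{L-1}\ge(\theta L)^n$ on this event. By (14),

$$\mathbb E[\Psi(H_L);\mathcal E_P\setminus\mathcal B]\le CL^{n-3/2-n\eta}p^{-L/2}.$$

Lemma 1(a) completes the proof. ∎

### C. Proof of (b)

Under the self-tuning regulator, $x_{k+1}$ is conditionally $\mathcal N(0,(1+\ell_k)I)$. The law of the states is therefore rotation invariant. The recursive LS formula gives

$$\bar A_k=\sum_{j=1}^kx_{j+1}x_j^\top H_j^{-1}.\tag{15}$$

*Step 1: Reduction to one direction.* Let $r=(R-\epsilon)/2$. Choose $0<\theta<\frac13\min\{1/p,\,1-1/p\}$ so small that

$$(\epsilon+r)^2(1/p-\theta)>\epsilon^2(1/p+\theta).$$

Let $\mathcal K_L$ be the event that $\|\bar A_{L-1}\|\le r$ and that the ordered eigenvalues of both $H_L/L$ and $H_{L-1}/L$ are within $\theta$ of $(1/p,1,\dots,1)$. This event is rotation invariant, is determined by $x_1,\dots,x_L$, and implies $\mathcal E_2$.

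Condition on $x_1,\dots,x_L$ in $\mathcal K_L$. The probability of $\|A\|>R$ is at most

$$\mathbb P\big(\chi_{n^2}^2>(\epsilon+r)^2(1/p-\theta)L\big).$$

By (12) and the choice of $\theta$, this is at most $\Psi(H_L)/2$ for large $L$. Since $f\ge\varphi/K$ on $\{\|A\|\le R\}$, every estimate satisfies

$$\mathbb P_f(\|\hat A-A\|>\epsilon,\ \mathcal E_2)\ge\frac1{2K}\,\mathbb E[\Psi(H_L);\mathcal K_L].\tag{16}$$

Here $\mathbb P_f$ refers to the prior $f$, and $\mathbb E$ refers to $\varphi$.

Let $d\zeta$ denote the uniform probability measure on the sphere. On $\mathcal K_L$, the smallest eigenvalue of $H_L$ is separated from any others by at least $\theta L$. Hence

$$\int e^{-\epsilon^2\zeta^\top H_L\zeta/2}\,d\zeta\le CL^{-(n-1)/2}e^{-\epsilon^2\lambda_{\min}(H_L)/2}.$$

Combining this with (12), the chi-square tail estimate and rotation invariance gives

$$\mathbb E[\Psi(H_L);\mathcal K_L]\ge cL^{n-3/2}\,\mathbb E\big[e^{-\epsilon^2G_{11}/2};\mathcal K_L\big].\tag{17}$$

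*Step 2: Change of measure.* Let $\mathbb Q$ make $x_1,x_2,\dots$ i.i.d. $\mathcal N(0,\Gamma)$, where $\Gamma=\mathrm{diag}(1/p,1,\dots,1)$. Put $a_k=\ell_k/(1+\ell_k)$. Comparing densities gives

$$\mathbb E\big[e^{-\epsilon^2G_{11}/2};\mathcal K_L\big]=p^{-L/2}\,\mathbb E_{\mathbb Q}[\Lambda_L;\mathcal K_L],\qquad \Lambda_L=\prod_{k<L}(1+\ell_k)^{-n/2}e^{a_k|x_{k+1}|^2/2}.\tag{18}$$

Since $\mathbb E_{\mathbb Q}|x_k|^2=n-2\eta$, we can write

$$\log\Lambda_L=-\eta\log\det H_{L-1}-\Big(\frac n2-\eta\Big)\sum_{k<L}\big(\log(1+\ell_k)-a_k\big)+\frac12\sum_{k<L}a_k\big(|x_{k+1}|^2-n+2\eta\big).$$

Under $\mathbb Q$, we have $H_k/k\to\Gamma$ and $|x_k|^2=O(\log k)$ a.s. Thus $\sum\ell_k^2<\infty$ a.s.

The first sum converges because its terms lie in $[0,\ell_k^2]$. The second converges because it is a martingale with summable conditional variances. Therefore $L^{n\eta}\Lambda_L$ has a strictly positive limit, $\mathbb Q$-a.s.

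*Step 3: The events $\mathcal K_L$.* The eigenvalue conditions hold for all large $L$, $\mathbb Q$-a.s. It remains to control $\bar A_k$.

For $M>0$ and the standard basis $e_1,\dots,e_n$, consider the point

$$(x_1,\dots,x_{2n})=(Me_1,0,Me_2,0,\dots,Me_n,0).$$

At this point, (15) gives $\bar A_{2n-1}=0$, and $\operatorname{tr}H_{2n-1}^{-1}=n/(1+M^2)$.

The Sherman–Morrison formula gives $|H_j^{-1}x_j|^2\le\operatorname{tr}(H_{j-1}^{-1}-H_j^{-1})$. Given $x_1,\dots,x_{2n}$, the process $\bar A_k-\bar A_{2n-1}$ is therefore a $\mathbb Q$-martingale whose mean squared Frobenius norm is at most $n\operatorname{tr}H_{2n-1}^{-1}$.

Take $M$ large, and restrict the first $2n$ states to a small neighborhood of this point. Doob's inequality shows that $\sup_{k\ge2n}\|\bar A_k\|\le r$ with positive probability.

Thus, with positive $\mathbb Q$-probability, $\mathcal K_L$ holds for all large $L$. Fatou's lemma gives

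$$\liminf_{L\to\infty}L^{n\eta}\,\mathbb E_{\mathbb Q}[\Lambda_L;\mathcal K_L]>0.$$

Combine this with (16)–(18) and Lemma 1(b). ∎

## Appendix E: Proof of Theorem 5

It suffices to treat the prior $\varphi$. Fix a unit vector $\zeta$, and split $x_k$ into $X_k=\zeta^\top x_k$ and its component $x_k'$ in $\zeta^\perp$. Define $H_k'$ and $\ell_k'$ on $\zeta^\perp$ from the $x_j'$, in the same way as $H_k$ and $\ell_k$. Let

$$J_k=\frac1{\zeta^\top H_k^{-1}\zeta}=\frac{\det H_k}{\det H_k'}.$$

Block inversion gives

$$\ell_k=\ell_k'+(X_k-\nu_{k-1}^\top x_k')^2/J_{k-1},$$

where $\nu_{k-1}$ is a function of $H_{k-1}$. Since $J_k/J_{k-1}=(1+\ell_k)/(1+\ell_k')$, we obtain

$$J_k-J_{k-1}=\frac{(X_k-\nu_{k-1}^\top x_k')^2}{1+\ell_k'}.$$

Given the past and $x_k'$, this is the square of a Gaussian variable with variance

$$s_k=\frac{1+\ell_{k-1}}{1+\ell_k'}\ge\frac{1+\ell_{k-1}}{1+\ell_k}.$$

These lower bounds telescope, so $\prod_{k\le t}s_k\ge(1+\ell_t)^{-1}$. Iterating (13) gives

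$$\mathbb E\big[e^{-\epsilon^2J_t/2}(1+\ell_t)^{-\eta}\big]\le p^{-t/2}.$$

Let $j=\lceil\sqrt D\rceil$. We may assume $j\le L$, since otherwise the claimed bound exceeds one for a suitable $C$. If $\log\det H_L\le D$, then some $t\in\{L-j+1,\dots,L\}$ has $\log(1+\ell_t)\le\sqrt D$. Since $J_L\ge J_t$,

$$\mathbb E\big[e^{-\epsilon^2J_L/2};\ \log\det H_L\le D\big]\le j\,e^{\eta\sqrt D}p^{-(L-j)/2}\le e^{C\sqrt D}p^{-L/2}.\tag{19}$$

Take a Euclidean $1/(4L)$-net of the sphere with at most $(9L)^n$ points. If $\|\bar A_L-A\|\ge\epsilon$, then some pair of net points satisfies

$$\xi^\top(\bar A_L-A)\zeta\ge\epsilon_1:=\epsilon\Big(1-\frac1{2L}\Big).$$

Given the data, the left side is $\mathcal N(0,1/J_L)$. This event therefore has conditional probability at most $e^{-\epsilon_1^2J_L/2}$. Apply (19) with $\epsilon_1$ in place of $\epsilon$, and note that $(1+\epsilon_1^2)^{-L/2}\le2p^{-L/2}$. A union bound and Lemma 1(a) prove the first claim.

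For the second claim, outside an event of probability $O(e^{-cL^2})$, we have $\|A\|\le L$ and $|w_k|\le L$ for all $k\le L$. Then (2) gives

$$1+\max_{k\le L}|x_k|\le(2L+b+1)^L.$$

Hence $\log\det H_L=O(L\log L)$, and the first claim applies with $D=O(L\log L)$. ∎
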